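# Entropy for practical stabilization with few unstable eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** For smooth systems in $\mathbb R^d$ with additive controls in a compact convex range, the practical stabilization entropy of a stabilizable compact set about an equilibrium is compared with the eigenvalues of the linearization. The known upper bound, $d$ times a Lipschitz constant, is attained up to a factor $1-O(\frac{\log d}{d})$ by single-input systems with only $\lceil\log_2d\rceil$ unstable eigenvalues. For a fixed number of unstable eigenvalues and large $d$, the bound is improved by a constant factor. For a hyperbolic equilibrium with one unstable eigenvalue $\lambda$, the optimal bound is $\lambda\max\{1,(d-1)/2\}$. This is also the exact entropy for a family of quadratic systems with a fold control bifurcation. In the examples the initial set is not a neighborhood of the equilibrium.

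**Keywords:** practical stabilization entropy, invariance entropy, control bifurcation

**MSC 2020:** 93D15, 37B40, 94A17.

## 1. Introduction

This paper studies how far the upper bound for practical stabilization entropy in Colonius and Hamzi [4] can be lowered when the target equilibrium has few unstable directions. The entropy $h_{\mathrm{ps}}$ is the exponential growth rate, in the time horizon, of the number of open-loop controls needed to bring a set $\Gamma\subset\mathbb R^d$ close to the target and keep it there. For stabilizable compact $\Gamma$, [4, Theorem 3.1] gives
$$h_{\mathrm{ps}}\le L_0\,d,\tag{1.1}$$
where $L_0$ is a Lipschitz constant of the vector field.

This bound treats every direction as unstable, and earlier work suggests replacing it by the sum of the positive real parts of the eigenvalues. That sum is the invariance entropy of linear systems, cf. Colonius and Kawan [5]. Its discrete-time analogue is the local feedback entropy at an equilibrium with controllable linearization, cf. Nair, Evans, Mareels and Moran [13]. For control sets, Kawan [10] and Da Silva and Kawan [7] give bounds and formulas in terms of sums of positive Lyapunov exponents. These results for nonlinear systems use controllability. The framework of [4] does not, and it includes the fold control bifurcations of Hamzi and Krener [9], where only states on one side of the equilibrium may be stabilizable.

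We show that in this generality the dimension cannot be removed from (1.1). Consider $\dot x=g(x)+Bu$ with $g$ of class $C^\infty$, $g(0)=0$, a compact convex control range, and a stabilizable compact set $\Gamma$. Suppose that $g'(0)$ has $k\ge1$ eigenvalues with positive real part, the largest real part being $\lambda$. The results are the following.

- For $k\le d-3$ there are such systems, with $g'(0)$ hyperbolic and $L_0$ arbitrarily close to $\lambda$, for which
$$h_{\mathrm{ps}}\ge(1-2^{-k})(d-k-2)\lambda$$
(Theorem 4.3). For $k=\lceil\log_2d\rceil$ and $d\ge6$ this is at least $(d-k-3)\lambda$, while the unstable eigenvalues sum to $k\lambda$.
- For every $k$ there is $c_k>0$ such that $h_{\mathrm{ps}}\le(1-c_k)\lambda d$ for all such systems once $d$ is large (Theorem 3.4). Hence a bounded number of unstable eigenvalues does not suffice to approach (1.1). The best constant for $k\ge2$ is not determined.
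- If $k=1$ and $g'(0)$ is hyperbolic, then $h_{\mathrm{ps}}\le\lambda\max\{1,(d-1)/2\}$ (Theorem 3.2), and equality occurs for every $d\ge2$. The same value is the exact entropy of the example in [4, Subsection 5.4], for a subfamily of its parameters and with $\Gamma$ the set of all stabilizable states in a small ball (Corollary 4.2).

In the examples $\Gamma$ is not a neighborhood of the origin. The large entropy comes from states on the boundary of the stabilizable set, where the control has to be adapted with exponential precision to the stable coordinates as well.

Several tools come from other fields. The exponent $(d-1)/2$ is that of the approximation of convex bodies by polytopes, and we adapt the argument of Dudley [8] and Bronshteyn and Ivanov [2]. Higher derivatives are used in the spirit of Yomdin [15]. The proof of Theorem 3.4 follows Roth's scheme of an initial incidence estimate and a Fourier step, as developed for points and lines by Cohen, Pohoata and Zakharov [3] and Maldague, Wang and Zakharov [12]. Configurations built by repeated rescaling appear for that problem in Logunov and Zakharov [11]. A Cantor set of instructions and a decaying clock variable, as in Theorem 4.3, were used by Yao [14] to separate strict from ordinary invariance entropy. In that example the entropy vanishes for every positive tolerance.

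Section 2 fixes the entropy notion and proves a linearization estimate. Section 3 contains the upper bounds and Section 4 the examples. Section 5 lists open questions, and two covering lemmas are proved in an appendix.

**Notation.** Norms on $\mathbb R^d$ are Euclidean, $\mathbf B(r)$ is the closed ball of radius $r$ about the origin, and $\#P$ is the cardinality of $P$. Eigenvalues are counted with algebraic multiplicity. The letter $C$ denotes positive constants which may change from line to line and do not depend on the horizon $\tau$ or the scale $\delta$. We write $a\lesssim b$ for $a\le Cb$.

## 2. Entropy and linearization

The systems under consideration are
$$\dot x(t)=g(x(t))+Bu(t),\qquad u(t)\in U,\tag{2.1}$$
where $g\in C^\infty(\mathbb R^d,\mathbb R^d)$, $g(0)=0$, $B$ is a matrix, and $U$ is compact and convex. Let $A=g'(0)$ and let $\mathcal U$ be the set of measurable controls with values in $U$. The solutions $\varphi(t,x,u)$ are assumed to exist for all $t\ge0$. The target set is always $\{0\}$ and is omitted from the notation of [4].

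**Definition 2.1.** Let $\Gamma\subset\mathbb R^d$ be compact, $\zeta$ a $\mathcal{KL}$-function, and $\tau,\varepsilon>0$. A control $u$ *serves* $x$ if
$$\|\varphi(t,x,u)\|\le\zeta(\|x\|+\varepsilon,t)+\varepsilon\quad\text{for all }t\in[0,\tau].$$
Let $r_{\mathrm{ps}}(\tau,\varepsilon,\zeta,\Gamma)$ be the least number of controls needed to serve all points of $\Gamma$. The $\varepsilon$-practical and the practical stabilization entropy are
$$h_{\mathrm{ps}}(\varepsilon,\zeta,\Gamma)=\limsup_{\tau\to\infty}\frac1\tau\log r_{\mathrm{ps}}(\tau,\varepsilon,\zeta,\Gamma),\qquad h_{\mathrm{ps}}(\zeta,\Gamma)=\lim_{\varepsilon\to0}h_{\mathrm{ps}}(\varepsilon,\zeta,\Gamma).$$

We call $(x,u)$ a *stable pair* if $\|\varphi(t,x,u)\|\le\zeta(\|x\|,t)$ for all $t\ge0$. The set $\Gamma$ is *$\zeta$-stabilizable* if each of its points belongs to a stable pair. In this case (1.1) holds with
$$L_0=\max\{\|g'(x)\|:\|x\|\le\zeta(r_\Gamma,0)\},\qquad r_\Gamma=\max_{x\in\Gamma}\|x\|.$$
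For a stable pair $(x_0,u_0)$, the triangle inequality shows that
$$\max_{t\in[0,\tau]}\|\varphi(t,x,u)-\varphi(t,x_0,u_0)\|\le\varepsilon\quad\Longrightarrow\quad u\text{ serves }x.\tag{2.2}$$

We use the roughness theorem in the following form, cf. Coppel [6, Lecture 4]. If $A_0$ is hyperbolic and $\sup_{t\ge T}\|A(t)-A_0\|$ is small enough, then $\dot h=A(t)h$ has an exponential dichotomy on $[T,\infty)$. Its constants depend only on $A_0$, and its stable subspace has the same dimension as that of $A_0$.

**Lemma 2.2.** Let $A$ have $k\ge1$ eigenvalues with positive real part, let $\lambda$ be the largest real part, and let $0<\eta\le\lambda$. There are $\varepsilon_0,\tau_0,C>0$ with the following property. If
$$\|\varphi(t,x,u)\|\le\zeta(r_\Gamma,t)+\varepsilon_0\quad\text{for all }t\ge0,$$
then there is a subspace $E$ of codimension $k$ such that, for $\tau\ge\tau_0$ and $\delta=e^{-(\lambda+3\eta)\tau}$,
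$$\|h\|\le\delta^{1/2},\ \operatorname{dist}(h,E)\le\delta\quad\Longrightarrow\quad\max_{t\in[0,\tau]}\|\varphi(t,x+h,u)-\varphi(t,x,u)\|\le Ce^{-\eta\tau}.$$

*Proof.* Put $\lambda'=\lambda+\eta$ and choose $\eta'\in(0,\eta]$ below all positive real parts of eigenvalues of $A$. For small $\varepsilon_0$ there is a time $T$, common to all these trajectories, after which $g'(\varphi(t,x,u))$ is close to $A$. Apply the roughness theorem to $A-\lambda'I$ and to $A-\eta'I$, and Gronwall's lemma on $[0,T]$. This gives a subspace $E$ of codimension $k$ and a uniform constant $C_1$ such that the transition matrix of the variational equation satisfies
$$\|\Phi(t,s)\|\le C_1e^{\lambda'(t-s)}\ \ (t\ge s\ge0),\qquad\|\Phi(t,0)|_E\|\le C_1e^{\eta t}.$$
Let $b(t)=e^{-\eta\tau-\lambda'(\tau-t)/2}$. For $h$ as in the statement and $t\le\tau$,
$$\|\Phi(t,0)h\|\le C_1e^{\eta t}\delta^{1/2}+C_1e^{\lambda't}\delta\le2C_1b(t).$$
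Let $\Delta(t)$ be the difference of the two trajectories. As long as $\|\Delta\|\le3C_1b$, Taylor's formula and variation of constants give
$$\|\Delta(t)-\Phi(t,0)h\|\le C\int_0^te^{\lambda'(t-s)}b(s)^2\,ds=Ct\,b(t)^2\le C\tau e^{-\eta\tau}b(t).$$
For large $\tau$ this is less than $C_1b(t)$. Hence $\|\Delta\|\le3C_1b\le3C_1e^{-\eta\tau}$ on all of $[0,\tau]$. ∎

**Remark 2.3.** For $\zeta(r,t)=Mre^{-\alpha t}$, Theorems 3.4(ii) and 5.1 in the arXiv version of [4] contain additional terms $\alpha$ in the lower bounds for $h_{\mathrm{ps}}$. The proof takes the limit of $\frac1\tau\log(Ce^{-\alpha\tau}+\varepsilon)$ to be $-\alpha$, but it is $0$, so the argument applies only to the non-practical stabilization entropy. For instance, let $\dot x=u$, $U=\Gamma=[-1,1]$ and $\zeta(r,t)=re^{-t}$. The controls $-x_je^{-t}$, with $x_j$ in an $\varepsilon$-net of $\Gamma$, serve $\Gamma$ for all $\tau$, so $h_{\mathrm{ps}}=0$. The bound (1.1) is not affected.

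## 3. Upper bounds for practical stabilization entropy

We begin with a single unstable eigenvalue. Locally, the states stabilized by one control then form a graph, and these graphs are parametrized by a convex set. The next lemma, proved in the appendix, says how many of them are needed.

**Lemma 3.1.** Let $Y\subset\mathbb R^n$ be an open ball, $V$ an open ball in a Banach space, and $W\subset V$ convex. Let $H:Y\times V\to\mathbb R$ be of class $C^r$, $r\ge2$, and bounded together with its derivatives up to order $r$. For small $\delta>0$ there is $W_\delta\subset W$ with
$$\#W_\delta\lesssim\delta^{-\max\{1,n/2\}-1/r}\log^2(1/\delta)$$
such that for every $(y,w)\in Y\times W$ some $w'\in W_\delta$ satisfies $|H(y,w)-H(y,w')|\le\delta$.

**Theorem 3.2.** Consider system (2.1). Suppose that $A$ has a simple eigenvalue $\lambda>0$ and that all its other eigenvalues have negative real part. Then every compact $\zeta$-stabilizable set $\Gamma$ satisfies
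$$h_{\mathrm{ps}}(\zeta,\Gamma)\le\lambda\max\Big\{1,\frac{d-1}2\Big\}.$$

*Proof.* Fix $r\ge2$, $\eta\in(0,\lambda]$ and $\varepsilon\in(0,\varepsilon_0]$, with $\varepsilon_0$ from Lemma 2.2. Let $\mathcal C$ be the space of continuous functions $[0,\infty)\to\mathbb R^d$ tending to zero, with the supremum norm. Let $\Pi$ be the stable spectral projection of $A$, and for bounded measurable $v$ put
$$(\mathcal Gv)(t)=\int_0^te^{A(t-s)}\Pi v(s)\,ds-\int_t^\infty e^{A(t-s)}(I-\Pi)v(s)\,ds.$$
The map
$$\mathcal N(\xi)=\xi-e^{A\,\cdot}\,\Pi\xi(0)-\mathcal G(g(\xi)-A\xi)$$
is $C^\infty$ from $\mathcal C$ to the subspace $\mathcal Z=\{w\in\mathcal C:\Pi w(0)=0\}$, which has codimension $d-1$. By variation of constants, $\xi\in\mathcal C$ is a trajectory for $u$ if and only if $\mathcal N(\xi)=\mathcal GBu$. The set $\mathcal W=\mathcal Z\cap\{\mathcal GBu:u\in\mathcal U\}$ is convex.

Fix $\xi_0\in\mathcal C$. Since $g'(\xi_0(t))\to A$, the Arzelà–Ascoli theorem shows that $\mathcal N'(\xi_0)$ is a compact perturbation of the identity of $\mathcal C$, so it has index zero. Its kernel consists of the decaying solutions of $\dot h=g'(\xi_0(t))h$. By the roughness theorem their initial values form a hyperplane $E_0$. Hence the range has codimension $d-1$ and equals $\mathcal Z$.

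With $\pi$ the orthogonal projection onto $E_0$, it follows that $\xi\mapsto(\pi\xi(0),\mathcal N(\xi))$ is a local diffeomorphism at $\xi_0$. Let $\Xi$ be its inverse on a product $Y\times V\subset E_0\times\mathcal Z$ of open balls. We take the balls so small that the derivatives of $\Xi$ up to order $r$ are bounded and the image of $\Xi$ has diameter at most $\varepsilon/2$. Define $H$ by
$$\Xi(y,w)(0)=(y,H(y,w))\in E_0\times E_0^\perp.$$

The trajectories of the stable pairs with initial state in $\Gamma$ are equicontinuous and decay uniformly. They form a relatively compact subset of $\mathcal C$, so finitely many of these images cover them. In each chart apply Lemma 3.1 with $W=\mathcal W\cap V$ and $\delta=e^{-(\lambda+3\eta)\tau}$. For each $w'\in W_\delta$ select one control $u'$ with $\mathcal GBu'=w'$.

Let $x\in\Gamma$, and write the trajectory of a stable pair $(x,u)$ as $\xi=\Xi(y,w)$. Choose $w'$ as in Lemma 3.1. Then $\xi'=\Xi(y,w')$ is a trajectory for $u'$, with $\|\xi'-\xi\|\le\varepsilon/2$ and $\|\xi'(0)-x\|\le\delta$. Lemma 2.2, applied to $\xi'$, gives $\|\varphi(t,x,u')-\xi'(t)\|\le\varepsilon/2$ on $[0,\tau]$ for large $\tau$. By (2.2), $u'$ serves $x$. Thus
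$$h_{\mathrm{ps}}(\varepsilon,\zeta,\Gamma)\le(\lambda+3\eta)\big(\max\{1,(d-1)/2\}+1/r\big).$$
Let $\varepsilon\to0$, and then $\eta\to0$ and $r\to\infty$. ∎

For several unstable eigenvalues we replace Lemma 3.1 by an incidence estimate, also proved in the appendix.

**Lemma 3.3.** For every $k\ge0$ there are $\gamma_k\in(0,\frac12]$ and $d_k$ such that the following holds for $d\ge d_k$ and $\delta<\delta_0(k,d)$. Let $P\subset[0,1)^d$ be $\delta$-separated with $\#P\ge\delta^{-(1-\gamma_k)d}$, and let a subspace $E_x$ of codimension $k$ be given for every $x\in P$. Then some $x\in P$ satisfies
$$\#\{x'\in P:\operatorname{dist}(x'-x,E_x)\le C(k,d)\,\delta\}\ge\delta^{-\gamma_kd}.$$

**Theorem 3.4.** Consider system (2.1) with $d\ge d_k$. Suppose that $A$ has $k\ge1$ eigenvalues with positive real part, the largest real part being $\lambda$. Then, with $c_k=\gamma_k/2$, every compact $\zeta$-stabilizable set $\Gamma$ satisfies
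$$h_{\mathrm{ps}}(\zeta,\Gamma)\le(1-c_k)\lambda d.$$

*Proof.* Fix $\eta\in(0,\lambda]$ and let $\delta=e^{-(\lambda+3\eta)\tau}$. For $x\in\Gamma$ choose a stable pair $(x,u_x)$, and let $E_x$ be the subspace from Lemma 2.2. Cover $\Gamma$ by $O(\delta^{-d/2})$ half-open cubes $Q$ of diameter $\delta^{1/2}$. In $\Gamma\cap Q$ take a maximal $c\delta$-separated set $P$, where $c=1/(1+C(k,d))$. After rescaling $Q$ to the unit cube, the separation is a constant multiple $\delta_1$ of $\delta^{1/2}$, and $\#P\lesssim\delta_1^{-d}$.

As long as at least $\delta_1^{-(1-\gamma_k)d}$ points of $P$ remain, select a point $x$ by Lemma 3.3 and remove the points counted there. Then select all remaining points. Altogether $O(\delta_1^{-(1-\gamma_k)d})$ points are selected, and every $x'\in\Gamma\cap Q$ satisfies $\operatorname{dist}(x'-x,E_x)\le\delta$ for a selected $x$. By Lemma 2.2 and (2.2), $u_x$ serves $x'$ if $\tau$ is large. Hence $r_{\mathrm{ps}}\lesssim\delta^{-(1-\gamma_k/2)d}$ for every $\varepsilon>0$, and we let $\eta\to0$. ∎

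**Remark 3.5.** In [4] the right hand side $f(x,u)$ is only required to be $C^1$ in $x$. In that class one unstable eigenvalue already allows entropy $(d-1)\lambda$. Consider
$$\dot y=-y,\qquad\dot z=\lambda z+\chi(y)\,\omega(\|y-u\|),\qquad y,u\in\mathbb R^{d-1},\ \|u\|\le2.$$
Here $\omega$ is increasing and $C^1$ with $\omega(r)=r/\log(1/r)$ for small $r$, and $\chi\ge0$ is smooth, vanishes near $0$, and equals $1$ for $\|y\|\ge1/e$. The set $\Gamma=\{1\le\|y\|\le2,\ z=0\}$ is stabilized by $u(t)=y(t)$. If one control serves $(y,0)$ and $(y',0)$, integration over $[0,1]$ gives $\omega(\|y-y'\|/2e)\lesssim e^{-\lambda\tau}$. Hence $\|y-y'\|\lesssim\tau e^{-\lambda\tau}$ and $h_{\mathrm{ps}}\ge(d-1)\lambda$.

## 4. Examples

We first compute the entropy for a class of quadratic systems, which shows that Theorem 3.2 is optimal. Then we construct systems which nearly attain (1.1).

### 4.1. Quadratic systems with a fold

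Consider the example of [4, Subsection 5.4] with $\alpha_0=\beta_0=0$, positive coefficients $\gamma_j$, and control range $[-1,1]$:
$$\dot x_1=\lambda x_1+\sum_{j=2}^d\gamma_jx_j^2,\qquad\dot x_2=x_3,\ \dots,\ \dot x_d=u.\tag{4.1}$$
Put $n=d-1$ and $y=(x_2,\dots,x_d)$. More generally, we treat systems which a substitution $z=(x_1+y^\top P_0y)/\gamma$, with a matrix $P_0$ and $\gamma>0$, brings into the form
$$\dot z=\lambda z+(c^\top y)^2,\qquad\dot y=Ny+bu,\qquad|u|\le1.\tag{4.2}$$
Here $\lambda>0$, and we assume:

(a) no eigenvalue of $N$ has positive real part;

(b) $c^\top b=1$ and $(c^\top,N)$ is observable;

(c) under the feedback $u=-c^\top Ny$, the solutions $y(t)$ in the invariant subspace $\ker c^\top$ decay exponentially.

**Theorem 4.1.** Consider such a system with $d\ge2$. For small $\rho>0$, let $\Gamma$ be the set of all states in $\mathbf B(\rho)$ which can be steered asymptotically to the origin. Then $\Gamma$ is compact, has nonvoid interior, and is $\zeta$-stabilizable for $\zeta(r,t)=M\sqrt r\,e^{-\nu t}$ with suitable $M,\nu>0$. For every $\varepsilon>0$,
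$$h_{\mathrm{ps}}(\varepsilon,\zeta,\Gamma)=\lambda\max\Big\{1,\frac{d-1}2\Big\}.$$

*Proof.* The substitution fixes the origin and is bi-Lipschitz on bounded sets, so all estimates may be made in the coordinates $(y,z)$. Write $\sigma(t;y,u)=c^\top y(t)$ and
$$\langle\sigma,\sigma'\rangle=\int_0^\infty e^{-\lambda t}\sigma(t)\sigma'(t)\,dt,\qquad J(y,u)=\langle\sigma,\sigma\rangle,\qquad R(y)=\inf_uJ(y,u).$$
By (a), $\sigma$ grows at most polynomially, and
$$z(t)=e^{\lambda t}\big(z+J(y,u)\big)-\int_0^\infty e^{-\lambda s}\sigma(t+s;y,u)^2\,ds.\tag{4.3}$$
We describe a state by $y$ and its depth $q=-z-R(y)$, and put $D(y,u)=J(y,u)-R(y)\ge0$. Then $z+J(y,u)=D(y,u)-q$. If $q<0$, then $z(t)\to\infty$ for every control.

*Step 1: optimal controls.* Let $y$ be small with $c^\top y\ge0$. Under $u=-1$ the output $\sigma$ decreases and reaches zero at a time $t_*(y)=O(c^\top y)$. By the implicit function theorem, $t_*$ extends smoothly to a neighborhood of $0$. Let $u_y=-1$ on $[0,t_*]$ and use the feedback in (c) afterwards. Then $\sigma=0$ after $t_*<1$, $|u_y|\le\frac12$ after $t_*$, and $\|y(t)\|\le C\|y\|e^{-\nu t}$. For any control $u$ and $t\le t_*$,
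$$\sigma(t;y,u)-\sigma(t;y,u_y)=\int_0^tc^\top e^{N(t-s)}b\,(u(s)+1)\,ds\ge0.$$
Hence $u_y$ is optimal, and $R(y)=\int_0^{t_*(y)}e^{-\lambda t}\sigma(t;y,-1)^2dt$. This expression is smooth and $O(|c^\top y|^3)$. For $c^\top y\le0$ use $u_y=-u_{-y}$ and $R(y)=R(-y)$. It follows that $R$ is $C^2$ near $0$, with $R''(0)=0$.

For fixed $u$, $J(\cdot,u)$ is a quadratic polynomial with Hessian $2\int_0^\infty e^{-\lambda t}e^{N^\top t}cc^\top e^{Nt}dt$, which is positive definite by (b). On a small closed ball $Y$ about $0$, the Hessian of $D(\cdot,u)$ therefore lies between $C^{-1}I$ and $CI$ for all $u$. Since $D\ge0$ at the midpoint of $y,y'\in Y$, and since $D(\cdot,u_{y'})$ has its minimum $0$ at $y'$, we get
$$\|y-y'\|^2\lesssim D(y,u)+D(y',u),\qquad D(y,u_{y'})\lesssim\|y-y'\|^2.\tag{4.4}$$

*Step 2: states of positive depth.* For bounded $v$ supported in $[1,2]$, let $y_v$ solve $\dot y=Ny+bv$, $y(0)=0$, and let $\sigma_v=c^\top y_v$. The map $v\mapsto\sigma_v$ is injective, because $\sigma_v=0$ forces $v=-c^\top Ny_v$ and hence $y_v=0$. So we can impose the $2n$ linear conditions
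$$y_v(2)=0,\qquad\langle\sigma_v,c^\top e^{N\,\cdot}h\rangle=0\ \text{ for all }h\in\mathbb R^n,$$
and normalize $\langle\sigma_v,\sigma_v\rangle=1$. For $y'\in Y$ and $q'$ in a small interval $[0,q_0]$, the control $u_{y',q'}=u_{y'}+\sqrt{q'}\,v$ is admissible. By orthogonality,
$$D(y,u_{y',q'})=D(y,u_{y'})+q'.\tag{4.5}$$
In particular, the first term in (4.3) vanishes for the state $(y,q)$ and the control $u_{y,q}$. The trajectory is then bounded by $C(\|y\|+\sqrt q)e^{-\nu t}$, so these are stable pairs for large $M$. Thus $\Gamma=\{x\in\mathbf B(\rho):q\ge0\}$, and the assertions on $\Gamma$ follow.

*Step 3: lower bound.* If $u$ serves $(y,q)$, then the state at time $\tau$ is bounded independently of $\tau$, and so is the integral in (4.3). Hence $|D(y,u)-q|\lesssim e^{-\lambda\tau}$. On the segment $y=0$, one control therefore serves a set of diameter $O(e^{-\lambda\tau})$. On the hypersurface $q=0$ it serves a set of diameter $O(e^{-\lambda\tau/2})$, by (4.4). This gives
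$$r_{\mathrm{ps}}\gtrsim\max\{e^{\lambda\tau},e^{n\lambda\tau/2}\}.$$

*Step 4: upper bound.* Let $\delta=e^{-\lambda\tau}/\tau$. For every $\theta=2^j\delta\le2q_0$, $j\ge0$, take the controls $u_{y',q'}$ with $y'$ in a $\tau^{-n}\sqrt\theta$-net of $Y$ and $q'\in\delta\mathbb Z\cap[0,\min\{\theta,q_0\}]$. Their total number is at most
$$C\sum_\theta\tau^{n^2}\theta^{1-n/2}\delta^{-1}\lesssim\tau^{n^2+1}\delta^{-\max\{1,n/2\}}.$$
Given a state $(y,q)$ in $\Gamma$, take the least $\theta\ge q$ and a nearest point $y'$ of the corresponding net. By (4.4), $D(y,u_{y'})\le\theta/2$ for large $\tau$. Either $\theta=\delta$ or $q>\theta/2$. In both cases (4.5) provides $q'$ in our list with $|D(y,u_{y',q'})-q|\le\delta$.

Compare the trajectories of $(y,q)$ and $(y',q')$ under $u_{y',q'}$. Since $\|e^{Nt}\|\lesssim(1+t)^{n-1}$, their $y$-components differ by $O(1/\tau)$ on $[0,\tau]$. By (4.3), so do their $z$-components. The second trajectory belongs to a stable pair, and (2.2) completes the proof. ∎

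**Corollary 4.2.** Let $d\ge2$.

(i) For given $\gamma_j>0$ and all sufficiently small $\lambda>0$, the conclusions of Theorem 4.1 hold for system (4.1).

(ii) For every $\lambda>0$, equality in Theorem 3.2 is attained by a quadratic single-input system and a set $\Gamma$ with nonvoid interior.

*Proof.* (i) For $d=2$ take $z=x_1/\gamma_2$. For $d\ge3$ let $w=(x_2,\dots,x_{d-1})$, so that $\dot w=N_0w+b_0x_d$ is a chain of integrators. For $\lambda=0$ the Riccati equation
$$N_0^\top P+PN_0-\lambda P+\operatorname{diag}(\gamma_2,\dots,\gamma_{d-1})=\gamma_d^{-1}Pb_0b_0^\top P$$
has a symmetric solution for which $N_0-\gamma_d^{-1}b_0b_0^\top P$ is Hurwitz. By the implicit function theorem this persists for small $\lambda$. Then $z=(x_1+w^\top Pw)/\gamma_d$ satisfies (4.2) with $c^\top y=x_d+\gamma_d^{-1}b_0^\top Pw$ and nilpotent $N$. This gives (a), (c) and $c^\top b=1$. A solution of $\dot y=Ny$ in $\ker c^\top$ is a polynomial which tends to zero, hence vanishes. This proves observability.

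(ii) Take (4.2) with a minimal realization $(N,b,c^\top)$ of the transfer function $(s+1)^{n-1}/(s+2)^n$. ∎

### 4.2. Systems with several unstable eigenvalues

In Theorem 4.1, one unstable coordinate forces the control to locate $y$ up to $e^{-\lambda\tau/2}$. Inside a cell of that size, a second unstable coordinate can repeat the test with a much more strongly curved paraboloid, and so on. To realize this by a control system, one must prevent the control from interpolating between cells. We do so by penalizing every choice which is not binary.

**Theorem 4.3.** Let $1\le k\le d-3$, $\lambda=\lambda_1\ge\dots\ge\lambda_k>0$, $\eta>0$, and $\zeta(r,t)=2re^{-\lambda t}$. There are a system (2.1) with $U=[-1,1]$ and a compact $\zeta$-stabilizable set $\Gamma$ such that $g$ is linear near the origin,
$$A=\operatorname{diag}(\lambda_1,\dots,\lambda_k,-\lambda,\dots,-\lambda),\qquad L_0\le\lambda+\eta,$$
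and for every $\varepsilon>0$
$$h_{\mathrm{ps}}(\varepsilon,\zeta,\Gamma)\ge(d-k-2)\sum_{j=1}^k2^{-j}\lambda_j.$$

*Proof.* Rescaling time, we assume $\lambda=1$. Put $n=d-k-2$, $a_{k+1}=0$, and $a_j=(a_{j+1}+\lambda_j)/2$. Then $a_{j+1}<a_j<\lambda_j$ and $a_1=\sum_j2^{-j}\lambda_j$. Throughout, $\tau_1$ is sufficiently large, and
$$\tau_{m+1}=\tau_m^4,\qquad\mu_m=e^{-\sqrt{\tau_m}},\qquad\rho_{m,j}=\mu_me^{-a_j\tau_m},\qquad\kappa_{m,j}=e^{a_{j+1}\tau_m}.$$
These numbers satisfy
$$\kappa_{m,j}\,\rho_{m,j+1}=\mu_m,\qquad\kappa_{m,j}\,\rho_{m,j}^2=\mu_m^2e^{-\lambda_j\tau_m},\qquad\rho_{m+1,k+1}\le\rho_{m,1}.\tag{4.6}$$

*Step 1: a sequence of moves.* The construction has rounds $m=1,2,\dots$. Round $m$ consists of the phases $(m,k),(m,k-1),\dots,(m,1)$, in this order. Let $L_{m,j}$ be the largest integer with $\sqrt n\,2^{L_{m,j}}\rho_{m,j}\le\rho_{m,j+1}/8$. Phase $(m,j)$ has one move for each of the vectors
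$$2^l\rho_{m,j}\,\mathbf e_\nu\in\mathbb R^n,\qquad0\le l<L_{m,j},\quad1\le\nu\le n.$$
Number the vectors of all moves consecutively as $v_1,v_2,\dots$. Round $m$ has $N_m=na_1\tau_m/\log2+O(1)$ moves. We record two properties of sums $\sum b_iv_i$.

(P1) For $b_i\in[0,1]$, the sum over phase $(m,j)$ has norm at most $\rho_{m,j+1}/8$. By a geometric series, the sum over all later phases has norm at most $\rho_{m,j}/7$.

(P2) Two different choices of $b_i\in\{0,1\}$ in phase $(m,j)$ give sums at distance at least $\rho_{m,j}$.

For a move $i$ in phase $(m,j)$, define a vector field in the variables $(Z,Y)\in\mathbb R^k\times\mathbb R^n$ by
$$X_i=-v_i\cdot\partial_Y-2\kappa_{m,j}(v_i\cdot Y)\,\partial_{Z_j}.$$
Its flow translates $Y$ and preserves $Z_j-\kappa_{m,j}\|Y\|^2$. By (4.6), it is affine with coefficients of size at most $\mu_m$.

*Step 2: the system.* Let $\ell_m=\tau_m^{-2}$. Starting at time $0$, allot consecutive intervals $[t_i,t_i+20\ell_m]$ to the moves, where $m=m(i)$ is the round of move $i$. Their total length is less than $1$. Choose smooth functions $\beta,\tilde\beta,\chi,\psi:\mathbb R\to[0,1]$ such that

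- $\beta$ is supported in $[9,11]$ and has integral $1$;
- $\tilde\beta$ is supported in $[7,13]$ and equals $1$ on $[8,12]$;
- $\chi=0$ on $(-\infty,2]$ and $\chi=1$ on $[3,\infty)$;
- $\psi$ is supported in $(0,5)$ and equals $1$ on $[1,4]$.

Consider $\dot s=-s$, $\dot p=-p+u$, and
$$\frac d{dt}(Z,Y)=\sum_i\frac1{\ell_m}\Big[\beta\Big(\frac{t-t_i}{\ell_m}\Big)\chi\Big(\frac p{\ell_m}\Big)X_i+\mu_m\,\tilde\beta\Big(\frac{t-t_i}{\ell_m}\Big)\psi\Big(\frac p{\ell_m}\Big)\partial_{Z_1}\Big].\tag{4.7}$$
On bounded sets the $C^r$-norms of the terms sum to $O(\sum_mN_m\mu_m\ell_m^{-r-1})$. For every $r$ this is finite and tends to $0$ as $\tau_1\to\infty$.

For $s>0$ substitute
$$t=-\log s,\qquad z_j=s^{-\lambda_j}Z_j,\qquad y=sY.$$
This gives an autonomous system (2.1) for $x=(z,y,p,s)$. The difference $g(x)-Ax$ vanishes unless $s\in[1/e,1]$, and we extend it by zero to $s\le0$. It is smooth, and it is $C^1$-small on any fixed ball. Solutions exist globally, since the equations for $(z,y)$ are affine once $p$ and $s$ are known.

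Let $s(0)=1$ and $p(0)=0$. Move $i$ applies the flow of $X_i$ for a time $b_i\in[0,1]$ and adds a penalty $\pi_i\in[0,6\mu_m]$ to $Z_1$. Both numbers depend only on the control. Moreover,
$$b_i\notin\{0,1\}\quad\Longrightarrow\quad\pi_i\ge\mu_m.\tag{4.8}$$
Indeed, in this case $p/\ell_m\in[2,3]$ at some time with $(t-t_i)/\ell_m\in[9,11]$. Since $|\dot p|\le2$, both cut-offs in the penalty term equal $1$ on an interval of length $\ell_m$ about that time.

Every binary sequence $\omega$ is realized, with $b_i=\omega_i$ and $\pi_i=0$, by a control $u_\omega$ which vanishes after time $1$. If $\omega_i=0$, keep $p=0$. If $\omega_i=1$, raise $p$ linearly to $6\ell_m$ in time $7\ell_m$, hold it for time $6\ell_m$, and lower it linearly to $0$. This needs $|u|\le\frac67+6\ell_m\le1$.

*Step 3: the initial set.* Let $Y_\omega=\sum_i\omega_iv_i$. By (P1), $\|Y\|\le1$ along every trajectory starting from $Y_\omega$. Apart from penalties, phase $(m,j)$ changes only the component $Z_j$ of $Z$, by the amount
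$$\kappa_{m,j}\big(\|Y_{\mathrm{out}}\|^2-\|Y_{\mathrm{in}}\|^2\big),\tag{4.9}$$
where $Y_{\mathrm{in}}$ and $Y_{\mathrm{out}}$ are the values before and after the phase. By (P1) and (4.6), its modulus is at most $\mu_m/4$. Since $\mu_{m+1}=e^{-\tau_m^2}$, the rounds after round $m$ change $Z$ by at most $e^{-\tau_m^2/2}$, penalties included.

Let $Z_\omega$ be the negative of the total change of $Z$ under $u_\omega$, starting from $Y_\omega$. Let $\Gamma$ be the set of the points $x_\omega=(Z_\omega,Y_\omega,0,1)$. The series involved converge uniformly, so $x_\omega$ is continuous in $\omega$ and $\Gamma$ is compact. Under $u_\omega$ the components $z,y,p$ are small on $[0,1]$ and vanish afterwards, while $s=e^{-t}$. Hence $\Gamma$ is $\zeta$-stabilizable. Also $\Gamma\subset\mathbf B(2)$, so $L_0\le1+\eta$ for large $\tau_1$.

*Step 4: lower bound.* Fix $\varepsilon,\theta>0$, let $m$ be large, and let $\tau=(1+\theta)\tau_m$. Suppose that $u$ serves $x_\omega$. Since $Z$ is constant after time $1$,
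$$|Z_j(1)|\le Ce^{-\lambda_j(1+\theta)\tau_m}\quad\text{for all }j.\tag{4.10}$$

**Claim:** $b_i=\omega_i$ for all moves in the first $m$ rounds.

Otherwise let $l\le m$ be the first round with a discrepancy. We compare with the reference trajectory under $u_\omega$, for which $Z(1)=0$. Before round $l$ the two differ, after each move, only by nonnegative penalties in $Z_1$. The rounds after $l$ change their difference in $Z$ by at most $2e^{-\tau_l^2/2}$. There are two cases.

- Some $b_i$ in round $l$ is not binary. By (4.8) the penalty is at least $\mu_l$. The changes of $Z_1$ due to (4.9) in phase $(l,1)$ differ by at most $\mu_l/2$. Hence $Z_1(1)\ge\mu_l/4$.
- All $b_i$ in round $l$ are binary. Let $(l,j)$ be the first phase with a discrepancy. Both trajectories have the same $Y_{\mathrm{in}}$. The reference trajectory has $\|Y_{\mathrm{out}}\|\le\rho_{l,j}/7$ by (P1), and the other one has $\|Y_{\mathrm{out}}\|\ge6\rho_{l,j}/7$ by (P2). By (4.9), this phase adds at least $\kappa_{l,j}\rho_{l,j}^2/2$ to the difference in $Z_j$. The rest of the round affects $Z_j$ at most through nonnegative penalties.

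In both cases (4.6) gives, for some $j$,
$$Z_j(1)\ge\tfrac14\mu_l^2e^{-\lambda_j\tau_l}\ge\tfrac14e^{-2\sqrt{\tau_m}-\lambda_j\tau_m}.$$
For large $m$ this contradicts (4.10), which proves the claim.

The numbers $b_i$ depend only on $u$, so $r_{\mathrm{ps}}(\tau,\varepsilon,\zeta,\Gamma)\ge2^{N_m}$. Hence $h_{\mathrm{ps}}(\varepsilon,\zeta,\Gamma)\ge na_1/(1+\theta)$ for every $\theta>0$. ∎

For $\lambda_1=\dots=\lambda_k$ the lower bound is $(1-2^{-k})(d-k-2)\lambda$, as stated in the introduction.

**Remark 4.4.** The lower bound comes from a Cantor set, but one can enlarge $\Gamma$ so that it has nonvoid interior. Add $\vartheta_j(s)p$ to $\dot z_j$, where the $\vartheta_j$ are $C^1$-small nonzero bump functions with disjoint supports in $(-\frac12,-\frac14)$. From a state near $(0,0,0,-1)$, steer $p(t)=p(0)e^{-t}+\sum_j\alpha_j\vartheta_j(s(t))$. Each condition $z_j(2)=0$ is a nondegenerate linear equation for $\alpha_j$ alone, with a small solution. So a small ball about that point is $\zeta$-stabilizable, and adding it to $\Gamma$ cannot decrease the entropy.

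## 5. Conclusions and open questions

Without a controllability hypothesis, the unstable eigenvalues do not bound the practical stabilization entropy independently of the dimension. Let $\Theta_k$ be the limit superior, as $d\to\infty$, of the supremum of $h_{\mathrm{ps}}/(\lambda d)$ over systems (2.1) with hyperbolic $A$ having $k$ unstable eigenvalues, and over compact $\zeta$-stabilizable sets. We have proved
$$\Theta_1=\tfrac12,\qquad1-2^{-k}\le\Theta_k<1\quad\text{for }k\ge2.$$
Our constants $c_k$ are doubly exponentially small in $k$, and we do not know whether $\Theta_k=1-2^{-k}$.

Two further questions concern the hypotheses. The construction in Theorem 4.3 depends on cut-off functions. Can real-analytic systems with $O(\log d)$ unstable eigenvalues also approach (1.1)? Theorem 3.2 excludes eigenvalues on the imaginary axis, although its bound holds for the nonhyperbolic example (4.1). Does it hold whenever there is only one eigenvalue with positive real part?

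## 6. Appendix

Here we prove the two covering lemmas of Section 3.

*Proof of Lemma 3.1.* We may assume $W\ne\emptyset$ and $|H|\le\frac12$, and it suffices to obtain the error $C\delta$. Let $H^+(y)$ and $H^-(y)$ be the supremum and the infimum of $H(y,\cdot)$ on $W$.

**Claim:** For $\theta\in(0,1]$ there is a set $\mathcal P_\theta\subset W\times W$ of $O(\theta^{-n/2})$ pairs such that, for every $y\in Y$, some $(w^+,w^-)\in\mathcal P_\theta$ satisfies
$$H(y,w^+)\ge H^+(y)-\theta,\qquad H(y,w^-)\le H^-(y)+\theta.\tag{6.1}$$

For $\omega=(w^+,w^-)$ put $K(y,\omega)=H(y,w^+)-H(y,w^-)$. Its supremum over $\omega$ is $K^*(y)=H^+(y)-H^-(y)$, and (6.1) follows from $K(y,\omega)\ge K^*(y)-\theta$. Choose $\omega_y$ with $K(y,\omega_y)\ge K^*(y)-\theta/4$. Let $p(y)$ be the gradient of $K(\cdot,\omega_y)$ at $y$, let $M$ bound the Hessians of all $K(\cdot,\omega)$, and put
$$q(y)=p(y)+(M+1)y,\qquad D(y,y')=K(y,\omega_y)-K(y,\omega_{y'})\ge-\theta/4.$$
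Taylor's formula and the inequality $4a\cdot b\le\|a+b\|^2$ give
$$D(y,y')+D(y',y)\le(p(y)-p(y'))\cdot(y-y')+M\|y-y'\|^2\le\tfrac14\|q(y)-q(y')\|^2.$$
If $\|q(y)-q(y')\|\le\sqrt\theta$, then $D(y,y')\le\theta/2$, so $\omega_{y'}$ satisfies (6.1) at $y$. The set $q(Y)$ is bounded independently of $\theta$, and a $\sqrt\theta$-net in it proves the claim.

Now let $z=H(y,w)$ and $\Delta=\min\{H^+(y)-z,\ z-H^-(y)\}$. If $\Delta\le\delta$, a member of a pair in $\mathcal P_\delta$ has error at most $\delta$. Otherwise choose $\theta=2^j\delta$ with $\theta<\Delta\le2\theta$, and a pair in $\mathcal P_\theta$ satisfying (6.1). By symmetry assume $H^+(y)-z\le2\theta$.

The function $G(s)=H(y,(1-s)w^++sw^-)$ satisfies $G(0)>z>G(1)$. Let $s_*$ be the first point with $G(s_*)=z$. On $[0,s_*]$ we then have $0\le G-z\le2\theta$. On any interval of length $\ell$, the Landau–Kolmogorov inequality states that
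$$\|G'\|_\infty\le C_r\big(\ell^{-1}\|G-z\|_\infty+\ell^{r-1}\|G^{(r)}\|_\infty\big).$$
With $\ell=s_*\theta^{1/r}$ it gives $|G'|\lesssim\theta^{1-1/r}/s_*$ on $[0,s_*]$.

Put $a=\delta\theta^{1/r-1}\le1$. Consider the grid consisting of $0$ and the numbers $e^{-ia}\ge\delta/e$, $i=0,1,\dots$. If $s_*\le\delta$, then $|G(0)-z|\lesssim\delta$. Otherwise a grid point $s$ lies in $[e^{-a}s_*,s_*]$, and $|G(s)-z|\lesssim a\theta^{1-1/r}=\delta$.

The grid depends only on $\theta$ and $\delta$. Let $W_\delta$ consist of the grid points on the segments of all pairs in all $\mathcal P_\theta$, measured from either end. Then
$$\#W_\delta\lesssim\sum_{\theta=2^j\delta\le1}\theta^{-n/2}\,\theta^{1-1/r}\delta^{-1}\log(1/\delta)\lesssim\delta^{-\max\{1,n/2\}-1/r}\log^2(1/\delta).\qquad∎$$

For Lemma 3.3 we use the double large sieve of Bombieri and Iwaniec [1, Lemma 2.4] in the following form. Let $X'\in[0,1]^d$ be independent of $(\xi,c)\in\mathbb R^d\times\mathbb C$, all with finitely many values, and let $\|\xi\|\le R$, $R\ge1$, $|c|\le1$. Then
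$$|\mathbb E\,c\,e^{i\xi\cdot X'}|^2\le C_dR^d\,\sup_a\mathbb P(\|X'-a\|\le1/R)\,\sup_a\mathbb P(\|\xi-a\|\le1).\tag{6.2}$$

*Proof of Lemma 3.3.* We use induction on $k$, with constants depending on $k$ and $d$. For $k=0$ take $\gamma_0=\frac12$. For $k\ge1$ put
$$\gamma'=\gamma_{k-1},\qquad K=\lceil80k/\gamma'\rceil,\qquad\gamma=\gamma_k=\gamma'/(16K),$$
and let $d\ge d_{k-1}$ and $d>40k/\gamma'$. Let $w$ be the power of $2$ with $\delta^{1/(2K)}\le w<2\delta^{1/(2K)}$. Then
$$\delta^{\gamma d}\gtrsim\rho^{\gamma'd/4}\quad\text{for }0<\rho\le w^{1/2}.\tag{6.3}$$
Let $M_x$ be a $k\times d$ matrix with orthonormal rows and kernel $E_x$. A bar denotes rounding of all entries down to multiples of $w$, and $\mathsf I$ denotes Shannon mutual information.

*Step 1: choice of a cube.* Let $X$ be uniformly distributed on $P$, and let $Q_j$ be the dyadic cube of side $w^j$ containing $X$. By the chain rule,
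$$\sum_{j=0}^{K-1}\mathsf I(\overline{M_X};Q_{j+1}\mid Q_j)\le kd\log(3/w).$$
Take $j$ with the smallest summand. By Markov's inequality, the cubes $Q$ with
$$\mathsf I(\overline{M_X};Q_{j+1}\mid Q_j=Q)\le(\gamma'd/40)\log(3/w)\tag{6.4}$$
have total probability at least $\frac12$. One of them therefore has probability at least $w^{jd}/2$. Rescale it to the unit cube. We obtain a $\delta'$-separated set $P'$ with
$$\delta'=\delta w^{-j}\le\delta^{1/2}\le w,\qquad\#P'\ge\tfrac12\delta^{\gamma d}\delta'^{-d}.\tag{6.5}$$
It suffices to find $x\in P'$ with at least $\delta^{-\gamma d}$ points of $P'$ within distance $C\delta'$ of $x+E_x$.

*Step 2: a common normal.* Suppose that there are $\rho\in[\delta',w^{1/2}]$ and $a\in\mathbb R^d$ with the following property: for a fraction at least $\rho^{\gamma'd/2}$ of the points $x\in P'$, some unit vector $a_x\perp E_x$ satisfies $\|a_x-a\|\le\rho$.

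Divide the unit cube into $O((\rho/\delta')^d)$ cubes of side $\delta'/\rho$, and each of these into $O(1/\rho)$ slabs on which $a\cdot x$ varies by at most $\delta'$. By (6.3) and (6.5), one slab contains at least
$$C^{-1}\rho^{-d+3\gamma'd/4+1}\ge\rho^{-(1-\gamma')d}$$
of these points. Any two of them satisfy $|a_x\cdot(x'-x)|\lesssim\delta'$. Rescale the small cube, and apply the induction hypothesis at scale $\rho$ to the subspaces $E_x+\mathbb Ra_x$. This gives $x$ and at least $\rho^{-\gamma'd}\ge\delta^{-\gamma d}$ points $x'$ with $\operatorname{dist}(x'-x,E_x)\lesssim\delta'$, as required. From now on we assume that no such $\rho$ and $a$ exist.

*Step 3: incidences at scale $w$.* Let $X,X'$ now be independent and uniform on $P'$, and put $F=M_X(X'-X)\in\mathbb R^k$. Let $S(x)$ be the dyadic cube of side $w$ containing $x$, and let $T(x)=(\overline{M_x},\overline{M_xx})$. The second component of $T$ takes $O(w^{-k})$ values, so (6.4) gives
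$$\mathsf I(S(X);T(X))\le(\gamma'd/40+k)\log(1/w)+C.$$
By Jensen's inequality, the product of the marginal laws gives mass at least $e^{-\mathsf I(S(X);T(X))}$ to the support of the joint law. If $(S(X'),T(X))$ lies in this support, there is $x''\in P'$ with $S(x'')=S(X')$ and $T(x'')=T(X)$. Then $M_XX'$ and $M_XX$ are both within $Cw$ of $M_{x''}x''$. Therefore
$$\mathbb P(\|F\|\le Cw)\gtrsim w^{\gamma'd/40+k}.\tag{6.6}$$

*Step 4: incidences at scale $\delta'$.* Let $t\in\mathbb R^k$ with $\|t\|\ge w^{-1/2}$, and put $\rho=\max\{1/\|t\|,\delta'\}$ and $\xi=M_X^\top t$. By the assumption made in Step 2, $\xi$ lies in any unit ball with probability at most $\rho^{\gamma'd/2}$. By separation, (6.3) and (6.5), $X'$ lies in any ball of radius $1/\|t\|$ with probability $O(\rho^{d-\gamma'd/4})$. Since $\rho\|t\|\le1+\delta'\|t\|$, (6.2) yields
$$|\mathbb Ee^{it\cdot F}|\lesssim(1+\delta'\|t\|)^d\,\|t\|^{-\gamma'd/8}.\tag{6.7}$$

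Let $m=\lfloor\gamma'd/10\rfloor$. Our choice of $d$ ensures
$$m+k<\gamma'd/8,\qquad(m-k)/2>\gamma'd/40.$$
Fix a smooth probability density $\psi$ supported in the unit ball of $\mathbb R^k$, and let $\phi$ be the convolution of the law of $F$ with $\delta'^{-k}\psi(\cdot/\delta')$. In the Fourier inversion formula use the trivial bound for $\|t\|<w^{-1/2}$. For larger $t$ use (6.7) and the rapid decay of $\hat\psi$. This gives
$$\|D^m\phi\|_\infty\lesssim w^{-(m+k)/2}.$$

The supremum of a polynomial of degree less than $m$ on $\mathbf B(Cw)$ is at most $C(w/\delta')^m$ times its supremum on $\mathbf B(\delta')$, both in absolute value. Apply this to the Taylor polynomial of $\phi$ at $0$. Together with (6.6) we obtain
$$w^{\gamma'd/40}\lesssim\sup_{\mathbf B(Cw)}\phi\lesssim(w/\delta')^m\sup_{\mathbf B(\delta')}\phi+w^{(m-k)/2}.$$
For small $\delta$ the last term is negligible compared with the left hand side. Hence $\sup_{\mathbf B(\delta')}\phi\gtrsim\delta'^m$, and
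$$\mathbb P(\|F\|\le2\delta')\gtrsim\delta'^{m+k}\ge\delta'^{d/16}.$$
By (6.5), some $x\in P'$ has at least
$$C^{-1}\delta'^{d/16}\,\#P'\gtrsim\delta^{\gamma d-15d/32}$$
points of $P'$ within distance $2\delta'$ of $x+E_x$. Since $\gamma<\frac1{100}$, this exceeds $\delta^{-\gamma d}$ for small $\delta$. ∎
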